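# Learning Margin Halfspaces with Two Answers per Worker: Crowd Wisdom without Repeated Queries in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for PAC learning from a crowd usually remove noise by sending the same question to many workers. We study passive data in which each worker answers only two independent random questions. A fraction $a$ of the workers are reliable: each is correct with an instance-independent probability of at least $\frac12+\alpha$. The others, who may be the vast majority, follow arbitrary fixed randomized rules. Put $A=1/(2\alpha\sqrt a)$. For every distribution on the unit ball of $\mathbb R^d$ and every halfspace with margin $\gamma$, we achieve error $\epsilon$ using
$$N=\big(A/(\gamma\epsilon)\big)^{O(\log(A/\epsilon))}$$
workers, time $O(dN)$, and $O(A^2/\epsilon)$ expert labels. The number of expert labels depends on neither $d$ nor $\gamma$, and in general cannot be improved. Without an expert we can output a list of $\epsilon^{-O(A^2)}$ classifiers, or a single classifier when most workers are perfect. The results extend to pairwise comparisons and to Boolean functions of several margin halfspaces. The main tool is a moment theorem: a bounded predictor must be close to a margin halfspace if its residual is nearly orthogonal to the logarithmic-degree polynomials in the true score and in the predictor itself.

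**Keywords:** PAC learning, crowdsourcing, Massart noise, semi-verified learning, rational approximation

## 1 Introduction

Halfspaces are easy to learn from correct labels and from labels flipped at a uniform rate [Blum et al., 1996]. Massart noise, where the flip probability depends on the instance and is only bounded by some $\eta<\frac12$, is much harder. In the distribution-independent setting, polynomial-time algorithms reach error $\eta+\epsilon$ [Diakonikolas et al., 2019; Chen et al., 2020]. For general halfspaces, error much below $\eta$ is out of reach if Learning with Errors is subexponentially hard [Diakonikolas et al., 2022]. With margin $\gamma$, kernel methods give near-optimal error, in time exponential in $1/\gamma$ [Shalev-Shwartz et al., 2011].

A crowd offers a way around this difficulty. Awasthi et al. [2017] and Zeng and Shen [2020] send a question to several workers, take a majority vote, and pass the cleaned answers to a noise-free learner. Zeng and Shen also move almost all of the cost from labels to pairwise comparisons. In both works the computational gain comes from repeating questions. Many data sets, however, have already been collected, with one answer per item and a record of who gave it. Our first question is: *does that record alone allow efficient learning to arbitrarily small error?*

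Majority votes also need a correct majority. Zeng and Shen [2020] left the opposite case for future work, and later treated it with an expert and further repeated queries [Zeng and Shen, 2023]. Our second question is: *can passive data be useful when almost all workers are adversarial?*

We answer both questions for margin halfspaces, using two answers per worker. The running time is polynomial in $d$ and $1/\gamma$ when $a,\alpha,\epsilon$ are fixed, and its exponent grows only logarithmically in $1/(a\alpha\epsilon)$. It therefore stays quasi-polynomial when the margin, the error and the reliable fraction are all inverse polynomial. We know of no published algorithm for such data that achieves arbitrarily small error, with a number of expert labels independent of $d$ and $\gamma$, in time subexponential in $1/\gamma$.

The result has three restrictions. It needs a margin on most of the distribution. The noise of a *reliable* worker may not depend on the instance. Finally, both the time and the number of workers are quasi-polynomial rather than polynomial.

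**Table 1:** Distribution-independent learning of halfspaces from noisy annotators. The last two rows assume margin $\gamma$.

| Work | Data | Majority correct? | Error | Time |
|---|---|---|---|---|
| Awasthi et al. [2017] | repeated queries | unless an expert helps | $\epsilon$ | polynomial |
| Zeng and Shen [2020] | repeated queries | required | $\epsilon$ | polynomial |
| Diakonikolas et al. [2019] | passive, one label per worker | required | $\eta+\epsilon$ | polynomial |
| Shalev-Shwartz et al. [2011] | passive, one label per worker | required | $\mathrm{opt}+\epsilon$ | $\exp(\tilde O(1/\gamma))$ |
| This paper | passive, two labels per worker | not required with an expert or a list | $\epsilon$ | $d(A/(\gamma\epsilon))^{O(\log(A/\epsilon))}$ per classifier |

### 1.1 Summary of our contributions

From the crowd alone, we compute a map $F$ into a unit ball such that the target is close to a linear function of $F(x)$ with norm at most $A$. In effect, the crowd raises the margin from $\gamma$ to about $1/A$. There are three components.

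**1) Embedding instances by the crowd's behavior.** An instance can be represented by the vector of expected answers of all workers. In this representation the target has a large margin, whatever the unreliable workers do. We never observe the vector of any instance. Two answers per worker nevertheless reveal the inner products between averages of these vectors.

**2) Feeding the embedding back.** We build an explicit substitute $F$ for this representation. Each round corrects $F$ along a random feature of the pair $(x,F(x))$, until such features no longer distinguish the two representations. Random features are sufficient, so the algorithm does not have to identify any reliable worker.

**3) A moment theorem.** Indistinguishability does not make $F$ close to the whole representation, since the unreliable workers may be unlearnable. We prove that it does force agreement in every direction that computes a margin halfspace (Theorem 6). This is the main technical contribution.

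**Roadmap.** Section 2 reviews earlier work. Section 3 gives the model and its limits. Section 4 contains the algorithm and its guarantees, and Section 5 concludes. Remaining proofs are in the appendices.

## 2 Related Works

**Learning from the crowd.** We model workers as fixed labeling functions, following Awasthi et al. [2017]. Dekel and Shamir [2009] and Khetan et al. [2018] use annotator identities in singly labeled data, by comparing workers with a trained model. List output and semi-verified learning are the usual responses to an adversarial majority [Charikar et al., 2017; Meister and Valiant, 2018; Zeng and Shen, 2023].

**Learning from batches.** Jain and Orlitsky [2020] study classification from untrusted batches, with an efficient algorithm for unions of intervals. Das et al. [2023] and Diakonikolas et al. [2025] give list-decodable linear regression under distributional assumptions, with batch sizes that grow as the reliable fraction shrinks. Their adversaries may choose whole batches and are thus stronger than ours. Two observations from one source have been used to estimate second moments across sources in mixed linear regression [Kong et al., 2020] and linear social choice [Ge et al., 2026].

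**Indistinguishability.** Our potential argument is a Hilbert-space version of the one behind regularity lemmas and multicalibration [Trevisan et al., 2009; Hébert-Johnson et al., 2018]. De et al. [2014] use such an argument to reconstruct halfspaces from their Chow parameters. Gopalan et al. [2024] use kernel tests to calibrate vector-valued predictors. Our random features are those of Rahimi and Recht [2007].

**Rational approximation.** We use the approximants to the sign function of Newman [1964], including the weak, low-degree regime studied by Sherstov [2013]. Adding approximants and clearing denominators is due to Beigel et al. [1995]. Klivans and Servedio [2008] applied that idea to noise-free intersections of margin halfspaces. We apply it to the residual of a predictor, which has no margin, and suppress the region where the approximation fails.

## 3 Preliminaries

Let $\mathcal D$ be any distribution on the unit ball $\mathcal X$ of $\mathbb R^d$. A *normalized score of degree $k\ge1$* is a function
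$$f(x)=\sum_{q=0}^k\langle W_q,x^{\otimes q}\rangle,\qquad \sum_q\|W_q\|\le1,$$
where tensors carry the Euclidean norm. Then $|f|\le1$ on $\mathcal X$, and products of normalized scores are normalized scores.

The target $h^*:\mathcal X\to\{-1,1\}$ satisfies $h^*f=|f|$ for an unknown normalized score $f$. The main case is a halfspace, where $k=1$ and $f(x)=w^*\cdot x$. We write
$$\operatorname{err}(h)=\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)],\qquad \rho_\gamma=\Pr_{x\sim\mathcal D}[|f(x)|<\gamma].$$
The target has *margin $\gamma$* if $\rho_\gamma=0$. Running times count real arithmetic, elementary functions and random draws at unit cost.

**Learning from the crowd.** Let $\mathcal P$ be the distribution of workers.

**Assumption 1.** Worker $i$ has a function $g_i:\mathcal X\to[-1,1]$, jointly measurable in $(i,x)$. The learner receives independent records $(x,y,x',y')$. In each record, $i\sim\mathcal P$ and $x,x'\sim\mathcal D$ are independent. Given these, $y,y'\in\{-1,1\}$ are independent with means $g_i(x)$ and $g_i(x')$.

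**Assumption 2.** There is a set $I$ of workers with $\mathcal P(I)\ge a$ such that $g_i=2\alpha_ih^*$, with $\alpha_i\in[\alpha,\frac12]$, for each $i\in I$. The parameters $a,\alpha>0$ are known.

The functions outside $I$ may be chosen with full knowledge of $h^*$, $\mathcal D$ and the algorithm. Every Massart instance is the single-answer marginal of such a crowd: take a $1-\eta$ fraction of perfect workers, and let the others flip the label of $x$ with probability $\eta(x)/\eta$. If reliable workers could also have instance-dependent noise, a crowd of identical workers would give ordinary Massart samples, and pairing the answers would add nothing.

An *expert label* is a pair $(x,h^*(x))$ with $x\sim\mathcal D$.

Define $\Phi(x)\in L^2(\mathcal P)$ to be the function $i\mapsto g_i(x)$, so that $\|\Phi(x)\|\le1$. Taking $c_0(i)=\mathbf 1_I(i)/(2\alpha_i\mathcal P(I))$ gives
$$h^*(x)=\langle c_0,\Phi(x)\rangle,\qquad \|c_0\|\le A:=\frac1{2\alpha\sqrt a}. \tag{1}$$
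Note that $A\ge1$. For a bounded function $\phi$, put $\Phi[\phi]=\mathbb E_x[\phi(x)\Phi(x)]$. Conditioning on the worker gives
$$\mathbb E[yy'\phi(x)\psi(x')]=\langle\Phi[\phi],\Phi[\psi]\rangle. \tag{2}$$

### 3.1 A natural approach and the limitation

Identity (2) suggests fitting a map $F$ into the unit ball whose averages against the coordinates of $x$ match those of $\Phi$. Consider a halfspace target. By (1), some linear function $S$ of $F$ then satisfies
$$0=\mathbb E[(h^*-S)f]=\mathbb E[\,|f|(1-h^*S)\,].$$
If $|S|\le1$, the integrand is nonnegative and $S=h^*$ wherever $f\ne0$. This is the classical argument for Chow parameters.

However, we only know that $|S|\le A$. A slight overshoot where $|f|$ is large can cancel many mistakes where $|f|$ is small. We cannot clip $S$, since its direction is unknown. We could match enough polynomials in $x$ to approximate the sign function, but that takes degree about $1/\gamma$ and exponential time. Section 4 avoids this cost by letting the features depend on $F$.

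Some other limitations belong to the model itself.

**Proposition 1.** *Let $m\ge2$ be even, $m\le\min\{d,1/\gamma^2\}$, and $\epsilon\le1/16$. Consider any of the following settings.*

1. *Each worker gives one answer, and $a\le\frac12$.*
2. *Each worker gives two answers but may use different rules for them, and $a\le\frac14$.*
3. *Assumptions 1 and 2 hold, $a\le\frac14$, and $m\le A^2/4$.*

*With any number of workers, learning margin-$\gamma$ halfspaces to error $\epsilon$ with probability $0.9$ requires $\Omega(m/\epsilon)$ expert labels. Without an expert, it requires a list of size $2^{\Omega(m)}$.*

Thus the second answer and the fixed rule are both needed. In our model, $\Omega(A^2/\epsilon)$ expert labels are needed whenever $a\le\frac14$ and $3\le A\le\min\{1/\gamma,\sqrt d\}$.

## 4 Main Algorithm and Performance Guarantee

Phase 1 learns the embedding from the crowd. Phase 2 learns a linear classifier on top of it.

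For $\|v\|\le1$, let $\bar v=(v,\sqrt{1-\|v\|^2})$. Given $\lambda>0$ and a map $F$ from $\mathcal X$ to the unit ball of $\mathbb R^T$, a *random feature of $F$* is
$$\phi(x)=\cos\Big(\sqrt\lambda\,\omega\cdot\big(\bar x,\overline{F(x)}\big)+\vartheta\Big),$$
where $\omega$ is standard Gaussian and $\vartheta$ is independent and uniform on $[0,2\pi]$. Let $\operatorname{Proj}(v)=v/\max\{1,\|v\|\}$.

---

**Algorithm 1** EMBED$(A,\gamma,\epsilon,\delta,k)$

Set
$$L=\lceil\log_2(7A^2/\epsilon)\rceil,\qquad s=\max\{2,\lceil\log_2(1/\gamma)/L\rceil\},\qquad \lambda=156(s+k)L,$$
$$T=\lceil8\delta^{-1}e^{2\lambda}2^{420sL^2}\rceil,\qquad \xi=1/(8T^2),\qquad B=\lceil2\xi^{-2}\ln(8T^2/\delta)\rceil.$$
Start with $F_1\equiv0\in\mathbb R^T$. For $t=1,\dots,T$:

1. Draw a random feature $\phi_t$ of $F_t$.
2. Take $B$ fresh records, and write $\widehat{\mathbb E}$ for their average. Set $m_t=\widehat{\mathbb E}[\phi_t(x)F_t(x)]$. For $t'\le t$, set
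$$\widehat G_{tt'}=\widehat G_{t't}=\widehat{\mathbb E}[yy'\phi_t(x)\phi_{t'}(x')]+2T\xi\,\mathbf 1\{t=t'\}.$$
3. Let $u_t\in\mathbb R^T$ be the last row of the Cholesky factor of the current $t\times t$ matrix $\widehat G$, padded with zeros. Abort if this matrix is not positive definite.
4. Define $F_{t+1}(x)=\operatorname{Proj}\big(F_t(x)+\phi_t(x)(u_t-m_t)\big)$.

Return $F=F_t$ for a uniformly random $t\in\{1,\dots,T\}$.

---

**Algorithm 2** LEARNING FROM TWO ANSWERS PER WORKER

**Phase 1.** Let $F=$ EMBED$(A,\gamma,\epsilon/80,1/20,k)$.

**Phase 2.** Use one of the following options.

- *Expert.* Run the Perceptron on $(F(x),h^*(x))$ for $\lceil80A^2/\epsilon\rceil$ expert labels. Return the classifier it held just before a uniformly random one of these examples.
- *List.* Return $x\mapsto\operatorname{sign}(v\cdot F(x))$ for $\epsilon^{-O(A^2)}$ independent standard Gaussian vectors $v$.

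---

For a sufficiently large absolute constant $C$, write
$$N(\epsilon)=\big(2^kA/(\gamma\epsilon)\big)^{C\log(A/\epsilon)}.$$

**Theorem 2 (Main result).** *Let $\epsilon,\gamma\in(0,\frac12]$. Suppose Assumptions 1 and 2 hold and the target has a normalized score of degree $k$. Each of the following holds with probability at least $0.9$.*

*(a) With $O(A^2/\epsilon)$ expert labels, Algorithm 2 returns $h$ with $\operatorname{err}(h)\le\epsilon+40\rho_\gamma$. It uses at most $N(\epsilon)$ workers and time $O(dN(\epsilon))$.*

*(b) Without an expert, it returns $\epsilon^{-O(A^2)}$ classifiers, one of which has error at most $\epsilon+4\rho_\gamma$. It uses at most $N(\epsilon)$ workers and time $O(dN(\epsilon))$ per classifier.*

*(c) Suppose that $\rho_\gamma=0$ and that at least a $\frac12+\beta$ fraction of the workers are perfect, for a known $\beta>0$. Then a single classifier of error at most $\epsilon$ can be found without an expert, from at most $N(\beta\epsilon/2)$ workers and in time $O(dN(\beta\epsilon/2))$, where $A=\sqrt2$.*

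### 4.1 Analysis of Phase 1

One embedding serves every target that the crowd represents in the sense of (1).

**Theorem 3.** *Let $A\ge1$ and $\gamma,\epsilon,\delta\in(0,\frac12]$. Under Assumption 1, with probability at least $1-\delta$, the output $F$ of Algorithm 1 has the following property. For every $h^*$ that has a normalized score of degree $k$ and equals $\langle c_0,\Phi\rangle$ with $\|c_0\|\le A$, there is $c\in\mathbb R^T$ with $\|c\|\le A$ and*
$$\mathbb E\big(h^*(x)-c\cdot F(x)\big)^2\le\rho_\gamma+\epsilon.$$

The proof has three steps. First, the residual has little correlation with a fresh random feature.

**Lemma 4.** *With probability at least $1-\delta$, the following holds. For every $c_0\in L^2(\mathcal P)$ there is $c\in\mathbb R^T$ with $\|c\|\le\|c_0\|$ such that $r=\langle c_0,\Phi\rangle-c\cdot F$ satisfies*
$$\mathbb E_\phi\big(\mathbb E_x[\phi r]\big)^2\le\frac{4\|c_0\|^2}{\delta T},$$
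*where $\phi$ is a random feature of $F$.*

Second, random features control all low-order moments.

**Lemma 5.** *For every bounded function $r$ and all integers $0\le j,q\le\lambda$,*
$$\big\|\mathbb E_x[r(x)\,F(x)^{\otimes j}\otimes x^{\otimes q}]\big\|^2\le2e^{2\lambda}\,\mathbb E_\phi\big(\mathbb E_x[\phi r]\big)^2.$$

Third, these moments force the residual to be small. This step makes no reference to crowds.

**Theorem 6 (Moment theorem).** *Let $A\ge1$, and let $L\ge1$ and $s\ge2$ be integers. Let $z\in[-1,1]$, $S\in[-A,A]$ and $\sigma\in\{-1,1\}$ be random variables with $\sigma z=|z|$. Suppose that*
$$\big|\mathbb E[(\sigma-S)(S/A)^jz^l]\big|\le A\,2^{-210sL^2}\quad\text{for all }0\le j\le156sL,\ 0\le l\le78L.$$
*Then*
$$\mathbb E(\sigma-S)^2\le\Pr[|z|<2^{-sL}]+7A^22^{-L}.$$

The proof, in Appendix C, starts from the identity
$$\operatorname{sign}(\sigma-S)=\operatorname{Maj}\big(\operatorname{sign}z,\ \operatorname{sign}(1-S),\ \operatorname{sign}(-1-S)\big),$$
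valid off the three lines $z=0$ and $S=\pm1$. Rational approximation gives a polynomial with this sign away from those lines. We multiply it by a power that makes their neighborhoods negligible. Near-orthogonality then confines $(z,S)$ to slightly larger neighborhoods, so $S$ is nearly Boolean wherever there is a margin. One more moment shows that it has the right sign.

**Proof of Theorem 3.** Work on the event of Lemma 4. Put $S=c\cdot F$, $z=f$, $\sigma=h^*$ and $r=\sigma-S$. By Lemma 5 and the choice of $T$, every tensor $\mathbb E[rF^{\otimes j}\otimes x^{\otimes q}]$ with $j,q\le\lambda$ has norm at most $A2^{-210sL^2}$.

Let $j\le156sL$ and $l\le78L$. Then $(S/A)^j=\langle(c/A)^{\otimes j},F^{\otimes j}\rangle$ with $\|c/A\|\le1$. Also, $z^l$ is a normalized score of degree at most $\lambda$. Hence the hypothesis of Theorem 6 holds. Its conclusion is the claim, since $2^{-sL}\le\gamma$ and $7A^22^{-L}\le\epsilon$. ∎

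### 4.2 Analysis of Phase 2

Standard large-margin arguments now apply.

**Lemma 7.** *Suppose that $\|c\|\le A$ and $\mathbb E(h^*-c\cdot F)^2\le\rho+\epsilon/80$. With probability at least $0.95$, the expert option returns a classifier of error at most $\epsilon+40\rho$. With probability at least $0.99$, the list option returns a list containing a classifier of error at most $\epsilon+4\rho$.*

### 4.3 Proof of Theorem 2

We have $L=O(\log(A/\epsilon))$ and $sL\le\log_2(1/\gamma)+2L$. Therefore
$$T=2^{O(sL^2+kL)}=\big(2^kA/(\gamma\epsilon)\big)^{O(\log(A/\epsilon))}.$$
Algorithm 1 uses $TB=\operatorname{poly}(T)$ workers. Evaluating all the $F_t$ and $\phi_t$ at one point takes $O(T(T+d))$ operations, so the total time is $d\operatorname{poly}(T)$. Parts (a) and (b) follow from Theorem 3 and Lemma 7.

For (c), identity (1) holds with $A=\sqrt2$. Run the list option with accuracy $\beta\epsilon/2$. The list has size $\operatorname{poly}(1/(\beta\epsilon))$. Let $R(h)=\Pr[h(x)\ne y]$ for a single crowd answer $y$. Since $2\beta\le h^*(x)\mathbb E[y\mid x]\le1$,
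$$2\beta\operatorname{err}(h)\le R(h)-R(h^*)\le\operatorname{err}(h).$$
By Hoeffding's inequality, $\operatorname{poly}(1/(\beta\epsilon))$ fresh records estimate $R$ on the whole list to within $\beta\epsilon/2$, with probability at least $0.99$. The empirical minimizer $h$ then has $R(h)-R(h^*)\le3\beta\epsilon/2$, so $\operatorname{err}(h)\le\epsilon$. The failure probabilities sum to at most $0.07$. ∎

### 4.4 Comparisons and several halfspaces

**Corollary 8.** *Under Assumptions 1 and 2 for the respective targets, Theorem 2 applies in the following settings.*

*(i) Each worker compares two independent random pairs, and the target is $\operatorname{sign}(w^*\cdot(x-x'))$ for a unit vector $w^*$. Here $k=1$ and $\rho_\gamma=\Pr[|w^*\cdot(x-x')|<2\gamma]$. The expert answers comparisons, and the output predicts comparisons.*

*(ii) The target is any Boolean function of $\ell$ halfspaces, each with margin $\gamma$. The $\rho_\gamma$ terms vanish, and $N(\epsilon)$ is replaced by*
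$$\Big((A/\epsilon)\,(1/\gamma)^{\ell\log(2\ell)\log(1/\gamma)}\Big)^{O(\log(A/\epsilon))}.$$

For fixed $A$ and $\epsilon$, the last bound is polynomial in the bound $(\ell/\gamma)^{O(\ell\log\ell\log(1/\gamma))}$ of Klivans and Servedio [2008] for intersections with no noise at all.

## 5 Conclusion and Future Works

Knowing that two answers share an author is enough to learn a representation in which every margin halfspace held by a reliable group has a large margin. This takes quasi-polynomial time and needs neither repeated questions nor a correct majority.

We leave two questions open. The first is whether the factor $\log(A/\epsilon)$ in the exponent can be removed; we prove no computational lower bound. The second is whether quasi-polynomial time is possible at inverse-polynomial error with no margin condition.

## A Proof of Proposition 1

Let $\mathcal D$ be supported on the basis vectors $e_1,\dots,e_m$. Every labeling $\sigma\in\{-1,1\}^m$ is realized with margin at least $\gamma$ by $w^*=\sigma/\sqrt m$. In each setting we construct a crowd whose data have the same law for every $\sigma$.

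In the first setting, half of the workers answer with $\sigma$ and half with $-\sigma$. In the second, four equal groups answer with the four patterns $(\pm\sigma(x),\pm\sigma(x'))$.

In the third, let $p=8a\alpha^2(m-1)=2(m-1)/A^2\le\frac12$. A worker has $g(e_j)=\sigma_j\zeta_j$, where the vector $\zeta$ is:

- $2\alpha\mathbf 1$ or $-2\alpha\mathbf 1$, each with probability $a$;
- a uniformly random sign vector with sum zero, with probability $p$;
- zero, with the remaining probability.

Then $\mathbb E\zeta_j=0$, and $\mathbb E\zeta_j\zeta_{j'}=8a\alpha^2-p/(m-1)=0$ for $j\ne j'$. Also, $\mathbb E g(e_j)^2$ does not depend on $\sigma$. These moments determine the law of a record.

Now choose $\sigma$ uniformly. For expert labels we use the argument of Ehrenfeucht et al. [1989]. Give $e_1$ mass $1-8\epsilon$ and spread the rest evenly over the other points. With at most $(m-1)/(64\epsilon)$ labels, Markov's inequality shows that at least half of the light points are unseen with probability at least $\frac34$. The learner errs on at least half of the unseen light points with conditional probability at least $\frac12$. So its error is at least $2\epsilon$ with probability at least $\frac38$.

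For lists, let $\mathcal D$ be uniform. By Hoeffding's inequality, a fixed classifier has error at most $\frac14$ with probability at most $e^{-m/8}$. The list must therefore have at least $0.9e^{m/8}$ members. ∎

## B Analysis of Phase 1

### B.1 Proof of Lemma 4

**Accurate estimates.** Each round computes at most $2T$ scalar averages of variables in $[-1,1]$. Consider a modified process that replaces all averages of a round by their expectations whenever one of them is off by more than $\xi$. The records in each round are fresh. By Hoeffding's inequality, the two processes differ with probability at most $4T^2e^{-B\xi^2/2}\le\delta/2$. We analyze the modified process.

**An isometry.** Let $G_{tt'}=\langle\Phi[\phi_t],\Phi[\phi_{t'}]\rangle$. By (2), $\widehat G-G$ is $2T\xi$ times the identity, plus a symmetric matrix with entries in $[-\xi,\xi]$. It is therefore positive definite. So is $\widehat G$, and the process never aborts.

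Let $d_1,\dots,d_T\in\mathbb R^T$ be the Cholesky rows of $\widehat G-G$. They satisfy $\|d_t\|^2\le3T\xi$. The vectors $u_t$ form a basis of $\mathbb R^T$, so we can define a linear map
$$\iota:\mathbb R^T\to L^2(\mathcal P)\oplus\mathbb R^T,\qquad \iota u_t=(\Phi[\phi_t],d_t).$$
Both families have Gram matrix $\widehat G$, so $\iota$ is an isometry.

The vectors $u_t$ and $d_t$ depend only on rounds $1,\dots,t$. The map $F_t$ takes values in the span of $u_1,\dots,u_{t-1}$. Hence
$$E_t(x)=(\Phi(x),0)-\iota F_t(x)$$
is determined before $\phi_t$ is drawn.

**The potential.** Put $\Psi_t=\mathbb E_x\|E_t(x)\|^2$, $V_t=\mathbb E_x[\phi_tE_t]$ and $v_t=\iota(u_t-m_t)$. Then
$$v_t-V_t=(0,d_t)+\iota\big(\mathbb E_x[\phi_tF_t]-m_t\big),$$
so $\|v_t-V_t\|^2\le6T\xi+2T\xi^2\le1/T$.

The map $\operatorname{Proj}$ commutes with $\iota$. It does not increase the distance to $(\Phi(x),0)$, which lies in the unit ball. Since $|\phi_t|\le1$,
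$$\Psi_{t+1}\le\mathbb E_x\|E_t-\phi_tv_t\|^2\le\Psi_t-2\langle V_t,v_t\rangle+\|v_t\|^2\le\Psi_t-\|V_t\|^2+\frac1T.$$
As $\Psi_1\le1$, we get $\sum_t\|V_t\|^2\le2$.

Let $D_t=\mathbb E_\phi\|\mathbb E_x[\phi E_t]\|^2$, where $\phi$ is a random feature of $F_t$. This is the conditional expectation of $\|V_t\|^2$ given the earlier rounds. For the uniformly chosen output index $t$, we thus have $\mathbb E D_t\le2/T$. By Markov's inequality, $D_t\le4/(\delta T)$ with probability at least $1-\delta/2$.

Given $c_0$, define $c$ by $c\cdot u=\langle(c_0,0),\iota u\rangle$ for all $u\in\mathbb R^T$. Then $\|c\|\le\|c_0\|$ and $r(x)=\langle(c_0,0),E_t(x)\rangle$. Cauchy–Schwarz gives $\mathbb E_\phi(\mathbb E_x[\phi r])^2\le\|c_0\|^2D_t$. ∎

### B.2 Proof of Lemma 5

Let $Y(x)=(\bar x,\overline{F(x)})$, so that $\|Y(x)\|^2=2$. Averaging over $\vartheta$ and then $\omega$ gives
$$2\,\mathbb E_\phi[\phi(x)\phi(x')]=e^{-\lambda\|Y(x)-Y(x')\|^2/2}=e^{-2\lambda}\,e^{\lambda\overline{F(x)}\cdot\overline{F(x')}}\,e^{\lambda\bar x\cdot\bar x'}.$$
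Multiply by $r(x)r(x')$, integrate over independent $x,x'$, and expand both exponentials. The series converge absolutely, and we obtain
$$2e^{2\lambda}\,\mathbb E_\phi\big(\mathbb E_x[\phi r]\big)^2=\sum_{j,q\ge0}\frac{\lambda^{j+q}}{j!\,q!}\,\big\|\mathbb E_x[r\,\overline F^{\otimes j}\otimes\bar x^{\otimes q}]\big\|^2.$$
All terms are nonnegative, and the coefficient is at least one when $j,q\le\lambda$. The tensor in the lemma consists of some of the entries of the corresponding tensor here. ∎

## C Proof of Theorem 6

Write
$$r=\sigma-S,\qquad \theta=2^{-L},\qquad \gamma_0=2^{-sL},\qquad \Lambda=2^{sL^2}=\gamma_0^{-L}=\theta^{-sL}.$$
Put $v_\pm=(\pm1-S)/(2A)\in[-1,1]$. Then $r$ equals $2Av_+$ or $2Av_-$, and $|1-S^2|=4A^2|v_+v_-|$.

**Step 1: a polynomial with the sign of the residual.** Apply Lemma 9 twice with $n=3L$. Let $P_0,Q_0$ come from $(b,p)=(s,1)$, and $P_1,Q_1$ from $(b,p)=(1,s)$. Write $R_0=P_0/Q_0$ and $R_1=P_1/Q_1$. The degrees are at most $8L$ and $8sL$, respectively. Both denominators are at least $\Lambda^{-21}$, and both ratios lie in $[-1,1]$. Moreover,
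$$\operatorname{sign}(v)R_0(v)\ge2^{-s}\qquad\text{for }\gamma_0^3\le|v|\le1,$$
$$\operatorname{sign}(v)R_1(v)\ge1-2\cdot9^{-s}\ge1-2^{-s-2}\qquad\text{for }\theta^3\le|v|\le1,$$
where the last inequality uses $s\ge2$. Define the polynomial
$$M=Q_0(z)\,Q_1(v_+)\,Q_1(v_-)\,\big[R_0(z)+R_1(v_+)+R_1(v_-)\big].$$

Let $\mathcal G$ be the event that $|z|\ge\gamma_0^3$, $|v_+|\ge\theta^3$ and $|v_-|\ge\theta^3$. On $\mathcal G$ there are three cases.

- If $|S|<1$, then $v_+>0>v_-$ and $|R_1(v_+)+R_1(v_-)|\le2^{-s-2}$. The bracket has sign $\sigma=\operatorname{sign}r$ and magnitude at least $2^{-s-1}$.
- If $S>1$, then $v_+,v_-<0$ and $r<0$. The bracket is at most $1-2(1-2^{-s-2})\le-\frac12$.
- If $S<-1$, then symmetrically $r>0$ and the bracket is at least $\frac12$.

Thus on $\mathcal G$ we have $\operatorname{sign}M=\operatorname{sign}r$ and $|M|\ge\Lambda^{-63}2^{-s-1}\ge\Lambda^{-65}$.

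**Step 2: suppressing the complement of $\mathcal G$.** Let
$$W=z^{70L}(v_+v_-)^{70sL}\ge0.$$
Regard $v_\pm$, $M$ and $W$ as polynomials in $S/A$ and $z$. Let $\|\cdot\|_1$ denote the sum of absolute coefficients, which is submultiplicative. We have $\|v_\pm\|_1\le1$. Lemma 9 then gives $\|M\|_1\le3$ and $\|WM\|_1\le3$. In particular, $|M|\le3$ everywhere.

The polynomial $WM$ has degree at most $156sL$ in $S/A$ and at most $78L$ in $z$. The hypothesis therefore gives
$$\mathbb E[rWM]\le3A\Lambda^{-210}. \tag{3}$$

Let $\mathcal T$ be the event that $|z|\ge\gamma_0$ and $|v_+v_-|\ge\theta$. Then $\mathcal T\subseteq\mathcal G$, and we have the following pointwise bounds.

- On $\mathcal T$, $W\ge\Lambda^{-140}$ and $|r|\ge2A\theta\ge2A/\Lambda$. So $rWM\ge2A\Lambda^{-206}$.
- On $\mathcal G\setminus\mathcal T$, $rWM\ge0$.
- Outside $\mathcal G$, $W\le\Lambda^{-210}$ and $|r|\le2A$. So $rWM\ge-6A\Lambda^{-210}$.

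Together with (3), these give $2A\Lambda^{-206}\Pr[\mathcal T]\le9A\Lambda^{-210}$. Since $\Lambda\ge\max\{4,1/\theta\}$,
$$\Pr[\mathcal T]\le4.5\,\Lambda^{-4}\le\theta.$$

**Step 3: from nearly Boolean to correct.** We always have $1-S^2\le1$. If $|z|\ge\gamma_0$ and $\mathcal T$ fails, then $1-S^2\le4A^2\theta$. Hence
$$\mathbb E[1-S^2]\le\Pr[|z|<\gamma_0]+\theta+4A^2\theta.$$
Since $\sigma^2=1$, we have $r^2=1-S^2-2rS$. The hypothesis with $(j,l)=(1,0)$ gives $|\mathbb E[rS]|\le A^2\theta$. Therefore $\mathbb E r^2\le\Pr[|z|<\gamma_0]+7A^2\theta$. ∎

## D Analysis of Phase 2

We prove Lemma 7. Put $S=c\cdot F$ and $r=h^*-S$, so that $h^*S\ge1-|r|$.

**Expert option.** We follow Freund and Schapire [1999]. The Perceptron starts from $w=0$ and adds $h^*(x)F(x)$ whenever $h^*(x)\,w\cdot F(x)\le0$. Suppose it makes $K$ updates on $m=\lceil80A^2/\epsilon\rceil$ examples, and let $\Sigma$ be the sum of $r^2$ over these examples. The final vector satisfies $\|w\|\le\sqrt K$ and $c\cdot w\ge K-\sqrt{K\Sigma}$. Hence $K\le2A^2+2\Sigma$.

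The expected error of the returned classifier is at most
$$\frac{\mathbb E K}{m}\le\frac{2A^2}m+2\rho+\frac\epsilon{40}\le\frac\epsilon{20}+2\rho.$$
Markov's inequality gives the claim.

**List option.** Let $\mathcal E=\{x:h^*(x)S(x)\ge\frac12\}$. Its complement has mass at most $4\,\mathbb E r^2\le4\rho+\epsilon/2$. If $c=0$, then $\mathcal E$ is empty and the claimed error bound is trivial.

Otherwise, write a standard Gaussian vector as $v=\zeta c/\|c\|+v_\perp$, with independent components. Let $\kappa=\sqrt{2\ln(4/\epsilon)}$ and condition on $\zeta\ge2A\kappa$. This event has probability at least $\epsilon^{O(A^2)}$. For $x\in\mathcal E$,
$$h^*(x)\,v\cdot F(x)\ge\kappa+h^*(x)\,v_\perp\cdot F(x).$$
The last term is a centered Gaussian with variance at most one. So $x$ is misclassified with probability at most $e^{-\kappa^2/2}=\epsilon/4$. By Markov's inequality, the misclassified part of $\mathcal E$ has mass at most $\epsilon/2$ with conditional probability at least $\frac12$.

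One draw therefore has error at most $\epsilon+4\rho$ with probability at least $\epsilon^{O(A^2)}$. Independent repetition completes the proof. ∎

## E Proof of Corollary 8

For (i), use $(x-x')/2\in\mathcal X$ as the instance. Replace each worker's function by its conditional expectation given this difference. Both assumptions are preserved, since the two pairs are independent and the target depends only on the difference.

For (ii), let $h^*=\Gamma(\operatorname{sign}z_1,\dots,\operatorname{sign}z_\ell)$, where the $z_j$ are normalized scores of degree one with $|z_j|\ge\gamma$ almost surely. Extend $\Gamma$ multilinearly. On $[-1,1]^\ell$ the extension is 1-Lipschitz in each coordinate, and its absolute coefficients sum to at most $2^\ell$.

Apply Lemma 9 with $b=1$, $n=\lceil\log_2(1/\gamma)\rceil$ and $p=\lceil\log_9(4\ell)\rceil$. Then $R=P/Q$ satisfies $|R(z_j)-\operatorname{sign}z_j|\le1/(2\ell)$. Hence $\Gamma(R(z_1),\dots,R(z_\ell))$ is within $\frac12$ of $h^*$. It follows that
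$$f=2^{-\ell}\,\Gamma\big(R(z_1),\dots,R(z_\ell)\big)\prod_{j=1}^\ell Q(z_j)$$
is a normalized score of degree $O(\ell pn)$, with $h^*f\ge2^{-O(\ell pn^2)}$ almost surely. Null sets do not affect our proofs, so Theorem 2 applies with this degree and margin. ∎

## F A Useful Lemma

The following is a version of Newman's construction. We include the proof to fix the constants.

**Lemma 9.** *For all integers $n,b,p\ge1$ there are polynomials $P,Q$ of degree at most $2p(n+1)$, each with absolute coefficients summing to at most one, such that:*

1. *For all real $v$, $|P(v)|\le Q(v)$ and $Q(v)\ge2^{-1-bp(n+1)(n+2)}$.*
2. *For $2^{-bn}\le|v|\le1$, $\operatorname{sign}(v)P(v)/Q(v)\ge2^{-b}$. If $b=1$, this quantity is also at least $1-2\cdot9^{-p}$.*

**Proof.** Let
$$U(v)=\prod_{j=0}^n\Big(\frac{v+2^{-bj}}2\Big)^{2p},\qquad P(v)=\frac{U(v)-U(-v)}2,\qquad Q(v)=\frac{U(v)+U(-v)}2.$$
Each linear factor has absolute coefficients summing to at most one, which gives the coefficient bound. Since $U\ge0$, we have $|P|\le Q$. Also,
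$$Q(v)\ge\frac{U(|v|)}2\ge\frac{U(0)}2=2^{-1-2p(n+1)-bpn(n+1)},$$
which proves the first part.

For the second, assume by symmetry that $v>0$. Some $j\in\{0,\dots,n\}$ satisfies $v\le2^{-bj}\le2^bv$. For this $j$,
$$0\le\frac{2^{-bj}-v}{2^{-bj}+v}\le\mu:=\frac{2^b-1}{2^b+1}.$$
The corresponding ratios for the other factors have absolute value at most one. So $\tau:=U(-v)/U(v)\le\mu^{2p}$, and
$$\frac{P(v)}{Q(v)}=\frac{1-\tau}{1+\tau}\ge\frac{1-\mu}{1+\mu}=2^{-b}.$$
When $b=1$, we have $\tau\le9^{-p}$, and the ratio is at least $1-2\tau\ge1-2\cdot9^{-p}$. ∎
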